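# Global Linear Convergence of M-SBL Below a Source-Correlation Threshold, Without a Spark Assumption

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wipf and Rao showed that noiseless multiple-response sparse Bayesian learning (M-SBL) has a single stable fixed point, which yields the maximally sparse solution, when the $D$ active sources are orthogonal and $D<\mathrm{spark}(\Phi)-1$. We weaken both hypotheses and strengthen the conclusion to a bound on running time. The sources need only be linearly independent, with a correlation index $\kappa$ below a rank parameter $r$ of the dictionary and support. Here $\kappa=D$ for orthogonal sources, and $r\ge\mathrm{spark}(\Phi)-1$. Under this condition the unmodified EM iteration recovers the generating weights from every initialization that is positive on their support. With $M$ columns, accuracy $\tau$ takes at most $2M\log(1/\tau)$ iterations after an explicit transient that is logarithmic in a condition number of the dictionary. In particular, if $\kappa<D+1$, the algorithm succeeds whenever the generating weights are the unique sparsest solution. Under the same condition $\kappa<r$, we find the exact asymptotic rate from positive initializations and prove robustness to sufficiently small noise. For every source matrix with $\kappa\ge r>D$, global convergence fails on some dictionary with parameter $r$.**

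***Index Terms*—EM algorithm, global convergence, iteration complexity, multiple response models, simultaneous sparse approximation, sparse Bayesian learning.**

## I. Introduction

Consider $L$ response vectors, collected as the columns of $T$ and produced by the model

$$T=\Phi W_0+\mathcal E. \tag{1}$$

The dictionary $\Phi\in\mathbb R^{N\times M}$ has rank $N$ and nonzero columns $\phi_i$, the weight matrix $W_0$ has few nonzero rows, and $\mathcal E$ is noise. M-SBL [1], which extends the method of [3], assigns a variance $\gamma_i$ to each row and fits these variances by maximizing a nonconcave marginal likelihood.

The main guarantee in [1] describes the fixed points of this procedure. It does not say how long the procedure runs. The question is delicate because, without noise, the cost is unbounded below and the desired solution is one of its singularities. This paper bounds the running time, under hypotheses weaker than those of [1].

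### A. Problem Statement

Except in Section IV-E, we take $\mathcal E=0$. Let $S$ index the $D\ge1$ nonzero rows of $W_0$, called the *active sources*. Let $W_S$ contain these rows, and put $C=W_SW_S^T/L$. For linearly independent sources, define

$$v_j=\sqrt{C_{jj}(C^{-1})_{jj}},\qquad v=\max_{j\in S}v_j,\qquad \kappa=\frac12\sum_{j\in S}(1+v_j). \tag{2}$$

The number $v_j^2\ge1$ is the variance inflation factor of regression analysis. The *correlation index* $\kappa$ is unaffected by rescaling the sources, and $\kappa\ge D$, with equality exactly for orthogonal sources. For dependent sources we set $\kappa=\infty$.

The spark of $\Phi$ is the size of its smallest dependent set of columns. We use instead a quantity that registers only dependencies involving $S$:

$$r=\min\{\operatorname{rank}\Phi_A:\ A\supseteq S,\ \text{some null vector of }\Phi_A\text{ has a nonzero entry in }S\}. \tag{3}$$

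If no such $A$ exists, the first posterior mean already equals $W_0$, and we exclude this trivial case. Then

$$\mathrm{spark}(\Phi)-1\le r\le N.$$

For independent sources, $r>D$ holds if and only if $W_0$ is the unique solution of $T=\Phi W$ with the fewest nonzero rows. Indeed, $r>D$ says that $\Phi_S$ has independent columns and that no other column lies in their span. In that case the span equals the range of $T$, which forces any solution with at most $D$ nonzero rows to use $S$. Otherwise an active column can be removed or exchanged.

### B. Summary

Section II reviews earlier guarantees, and Section III records the algorithm and its regularity properties. Section IV contains the results.

- If $\kappa<r$, the EM iteration converges linearly from every initialization positive on $S$, with an explicit iteration bound (Theorem 1).
- Under the same condition, the asymptotic rate from any positive initialization is given exactly by ranks of submatrices of $\Phi$ (Theorem 2).
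- No weaker condition on the sources and on $r$ ensures global convergence in the range $r>D$ (Theorem 3).
- Theorem 1 survives sufficiently small noise, up to a proportional error (Corollary 1).

## II. Existing Guarantees

Our starting point is [1, Theorem 1], proved in [2]. If the sources are orthogonal and $D<\mathrm{spark}(\Phi)-1$, then noiseless M-SBL has one stable fixed point, and its posterior mean is $W_0$.

One group of later results concerns minimizers of the cost. Balkan, Kreutz-Delgado, and Makeig [4] keep orthogonality and identify supports with $D>N$ under a Khatri–Rao rank condition. Khanna and Murthy [5] prove support recovery for a constrained global optimizer when the sources are Gaussian. Spurious minima can also be excluded when the weights have widely separated magnitudes [6]; see [7] for a related multiple-response model. These results reach some regimes that ours does not, but they do not bound the time that EM needs to find the solution.

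A second group changes the method. Modified Bayesian costs that exploit the signal subspace appear in [8] and [9]. For independent noiseless sources, MUSIC already finds the support [10]. Our subject is therefore the behavior of M-SBL itself, and we make no claim that the recovery problem is newly tractable.

A third group studies iterations. For positive noise variance, Balaji *et al.* [11] analyze SBL updates by majorization-minimization, and Ollila *et al.* [12] obtain an $O(n^{-1/2})$ best-iterate stationarity rate for new solvers. Both conclusions concern stationary points, which need not give $W_0$. A global linear rate to the sparse solution is known for reweighted least squares applied to the convex basis pursuit problem under a null space property [13]. We know of no earlier published bound of this kind for M-SBL with general dictionaries.

## III. Empirical Bayesian Algorithm

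### A. Hyperparameter Updates

For $\gamma\ge0$, put $\Gamma=\operatorname{diag}(\gamma)$. The noiseless posterior moments and EM update [1, (18), (20)] are

$$\Sigma=[I-\Gamma^{1/2}(\Phi\Gamma^{1/2})^\dagger\Phi]\Gamma,\qquad \mathcal M=\Gamma^{1/2}(\Phi\Gamma^{1/2})^\dagger T,\qquad U_i(\gamma)=\Sigma_{ii}+\tfrac1L\|\mu_{i\cdot}\|^2,$$

where $\mu_{i\cdot}$ is row $i$ of $\mathcal M$. The algorithm is $\gamma^{n+1}=U(\gamma^n)$. Its target is the vector $\gamma^*$ with entries $C_{jj}$ on $S$ and zero elsewhere. We write $\mathrm{err}(\gamma)=\|\mathcal M(\gamma)-W_0\|_F/\sqrt L$.

If $P$ is the orthogonal projector onto the row space of $\Phi\Gamma^{1/2}$, then $\Sigma=\Gamma^{1/2}(I-P)\Gamma^{1/2}$. Consequently,

$$x^T\Sigma x=\min_z\sum_i\gamma_i(x_i-\phi_i^Tz)^2, \tag{4}$$

$$\mathcal M=W_0-\Sigma\Gamma^\dagger W_0\qquad\text{if }\gamma_S>0. \tag{5}$$

Let $Y=TT^T/L$. When $R=\Phi\Gamma\Phi^T$ is invertible, define

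$$\ell(\gamma)=\log\det R+\operatorname{tr}(R^{-1}Y),\qquad s_i=\phi_i^TR^{-1}\phi_i,\qquad q_i=\phi_i^TR^{-1}YR^{-1}\phi_i.$$

Then $\partial_i\ell=s_i-q_i$, and

$$U_i=\gamma_i+\gamma_i^2(q_i-s_i). \tag{6}$$

With $G=\Phi_S^TR^{-1}\Phi_S$, we have

$$s_j=G_{jj},\quad q_j=(GCG)_{jj}\quad(j\in S),\qquad \sum_i\gamma_iq_i=\operatorname{tr}(CG). \tag{7}$$

The standard EM majorization, in the limit of zero noise variance, gives for positive $u,u'$

$$\ell(u')-\ell(u)\le\sum_i\left[\log\frac{u_i'}{u_i}+U_i(u)\left(\frac1{u_i'}-\frac1{u_i}\right)\right]. \tag{8}$$

### B. Conditioning

Let $\chi=\max_J\|\Phi_J^{-1}\Phi\|_2$, where $J$ ranges over sets of $N$ independent columns. We use a classical fact about weighted least squares [14]; see also [15]. For $\gamma>0$, the matrix $\Gamma\Phi^TR^{-1}$ is a convex combination of the matrices having $\Phi_J^{-1}$ in rows $J$ and zeros elsewhere. Hence

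$$\|\Pi\|_2\le\chi,\qquad \Pi=\Gamma\Phi^TR^{-1}\Phi. \tag{9}$$

Assume that $\kappa<r$ and $\gamma_S^0>0$, and put $\delta=\min\{1,r-\kappa\}$. Fix any

$$B\ge\max\Big\{3,\ M,\ \chi,\ \operatorname{tr}C,\ \operatorname{tr}C^{-1},\ \delta^{-1},\ \max_i\gamma_i^0,\ \max_{j\in S}1/\gamma_j^0\Big\}. \tag{10}$$

Note that $v\le B$. The proofs use the following constants, which we have not optimized:

$$H=B^{20},\qquad K=H^5,\qquad \varepsilon=K^{-6},\qquad \eta=\varepsilon^2.$$

Let $\mathcal D$ be the box of vectors $\gamma\ge0$ with $\gamma_i\le H$ for all $i$ and $\gamma_j\ge1/H$ for $j\in S$. Define $\mathcal D'$ in the same way with $H/2$ in place of $H$.

By (4) and (5), multiplying $\Phi$ and $T$ on the left by an invertible matrix does not change the iteration when $\gamma_S>0$. It also preserves $\chi$ and $r$. In the proofs of Lemmas 1–5 and Theorems 1–2 we therefore assume $\Phi\Phi^T=I$. Then $\|\phi_i\|\le1$, and every submatrix with independent columns has smallest singular value at least $1/\chi$, as is seen by extending it to a basis.

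*Lemma 1:* On $\mathcal D$, the following hold.

(a) The maps $U$ and $\mathcal M/\sqrt L$ are $K$-Lipschitz from the $\ell_\infty$ norm to the $\ell_\infty$ and Frobenius norms, respectively.

(b) At positive points, $\sum_iq_i\le K$.

(c) $U_i\le\gamma_i+B^3$ for all $i$, and $1/U_j\le1/\gamma_j+(C^{-1})_{jj}$ for $j\in S$.

*Proof:* For positive $\gamma$, the optimal residual in (4) is $(I-\Pi^T)x$, whose norm is at most $2\chi\|x\|$. Using the optimizer at one point as a competitor at another gives

$$\|\Sigma(\gamma)-\Sigma(\gamma')\|_2\le4\chi^2\|\gamma-\gamma'\|_\infty.$$

This extends to nonnegative points, since (4) implies $\Sigma(\gamma+t\mathbf 1)\to\Sigma(\gamma)$ as $t\downarrow0$.

By (5) and $\|\Sigma\|_2\le H$, the Lipschitz constant of $\mathcal M/\sqrt L$ is at most $(4B^2H+H^3)\sqrt B\le H^4$. Also, $\mathcal M=\Pi W_0$ at positive points, so $\|\mathcal M\|_F^2/L\le B^3$ throughout $\mathcal D$. Together with $\Sigma_{ii}\le\gamma_i$, these facts give (a) and the first part of (c).

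For (b), use $\Gamma^{-1}\mathcal M=\Pi^T\Gamma^{-1}W_0$ to obtain $\sum_iq_i=\|\Gamma^{-1}\mathcal M\|_F^2/L\le B^3H^2$.

Finally, let $\gamma>0$, $h=\gamma_js_j\in[0,1]$, and $a=(C^{-1})_{jj}$. By (7) and Cauchy–Schwarz, $q_j\ge s_j^2/a$. Thus

$$U_j\ge\gamma_j(1-h)^2+h^2/a\ge(1/\gamma_j+a)^{-1},$$

where the last step minimizes over $h$. Continuity completes the proof. ∎

## IV. Analysis

### A. Global Convergence: Noiseless Case

We call a fixed point *stable* if it is Lyapunov stable and attracts all nearby nonnegative points. We call it *unstable* if it is not Lyapunov stable.

*Theorem 1:* Let $T=\Phi W_0$ and suppose that $\kappa<r$. Let $\gamma^0\ge0$ be positive on $S$, take $B$ as in (10), and set

$$Q=\sum_{j\in S}\frac{C_{jj}}{\gamma_j^0},\qquad n_0=\frac{5000\,[(M+vN)\log B+vQ]}{\min\{1,r-\kappa\}}.$$

Then, for every $n\ge n_0$,

$$\|\gamma^n-\gamma^*\|_\infty+\frac{\|\mathcal M(\gamma^n)-W_0\|_F}{\sqrt L}\le\left(1-\frac1{2M}\right)^{n-n_0}. \tag{11}$$

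The fixed point $\gamma^*$ is stable, and its basin of attraction is exactly $\{\gamma\ge0:\gamma_S>0\}$. Every other fixed point is unstable.

*Proof:* See Section IV-B. ∎

Under the hypotheses of [1, Theorem 1], we have $\kappa=D<\mathrm{spark}(\Phi)-1\le r$, so that result is a special case. If in addition $\gamma^0\ge\gamma^*$, then $Q\le D$, and accuracy $\tau$ is reached in $O(M\log(B/\tau))$ iterations.

Each hypothesis has been relaxed substantially. When $\kappa<D+1$, the only requirement on the dictionary is that $W_0$ be the unique sparsest solution. For example, take the union of the identity and Sylvester–Hadamard bases, with $N$ a power of four. Its spark is $2\sqrt N$, yet any $D\le N-1$ identity columns give $r>D$.

The permitted correlation can also be large. Two sources with sample correlation $\rho$ have $\kappa=1+(1-\rho^2)^{-1/2}$, so $\kappa<D+1$ whenever $|\rho|<\sqrt3/2$. In the setting of [1, Table I], where $r=N=5$ and $D=4$, a common pairwise correlation of $0.65$ is allowed.

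### B. A Potential Function and the Proof of Theorem 1

Set $\Delta_j=C_{jj}/v_j$ for $j\in S$. Given $\gamma$, let $u$ be obtained by adding $\eta$ to each coordinate outside $S$, and define

$$V(\gamma)=\sum_{i=1}^M\log u_i+\sum_{j\in S}\frac{\Delta_j}{\gamma_j}+2v\,\ell(u). \tag{12}$$

The first two terms compare the current prior with a fixed reference, in the spirit of divergence arguments for alternating minimization [16]. The last term pays for the finite size of an EM step. The shift by $\eta$ keeps $V$ bounded below, and it is used only in the analysis.

Write $g(y)=y-1-\log y$ and $y_j=U_j(\gamma)/\gamma_j$. The first lemma shows where $\kappa$ comes from.

*Lemma 2:* For positive $\gamma\in\mathcal D$ and $j\in S$,

$$(CG)_{jj}+\Delta_j\left(\frac1{U_j}-\frac1{\gamma_j}\right)\le\frac{1+v_j}2+2v_j\,g(y_j). \tag{13}$$

*Proof:* Put $z=Ge_j$, $y=y_j$, and $p=q_j-s_j=z^TCz-e_j^Tz$. For any $t>0$, maximizing a concave quadratic over $z$ gives

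$$(CG)_{jj}-tp=(Ce_j+te_j)^Tz-tz^TCz\le\frac12+\frac{C_{jj}}{4t}+\frac{t(C^{-1})_{jj}}4. \tag{14}$$

By (6), $1/U_j-1/\gamma_j=-p/y$. Moreover, $C_{jj}/\Delta_j=\Delta_j(C^{-1})_{jj}=v_j$. Taking $t=\Delta_j/y$ therefore bounds the left side of (13) by

$$\frac{1+v_j}2+\frac{v_j(y-1)^2}{4y}.$$

Since $g(y)\ge(y-1)^2/(2\max\{1,y\})$, this proves (13) when $y\ge1/4$.

If $y<1/4$, then $p<0$, and (14) with $t=\Delta_j$ gives $(CG)_{jj}\le(1+v_j)/2$. By Lemma 1(c), the second term on the left of (13) is at most $v_j$. This suffices because $g(y)\ge g(1/4)>1/2$. ∎

The next lemma shows that the shift by $\eta$ almost preserves the descent property of EM, even when coordinates cross the level $\eta$.

*Lemma 3:* Let $\gamma\in\mathcal D'$ be positive, and let $u$ and $u^+$ be the shifts of $\gamma$ and $U(\gamma)$. Then

$$\ell(u^+)-\ell(u)\le-\sum_{j\in S}g(y_j)+3MK\varepsilon.$$

*Proof:* By Lemma 1(c), both $u$ and $u^+$ are positive points of $\mathcal D$. Define

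$$u_i'=\max\{u_i^+,\min\{u_i,\varepsilon\}\}.$$

Each $u_i'$ lies between $u_i$ and $u_i^+$, and $u_j'=u_j^+$ on $S$.

We first check that $|1/u_i'-1/u_i|\le1/\varepsilon$. On $S$, both reciprocals are at most $H$. If $i\notin S$ and $u_i^+\ge u_i$, then $u_i'=u_i^+$, and (6) bounds the difference by $q_i\le K$. If $u_i^+<u_i$, then either $u_i'=u_i$ or both numbers are at least $\varepsilon$.

Lemma 1(a) gives $|U_i(u)-u_i^+|\le2K\eta$. Hence (8) yields

$$\ell(u')-\ell(u)\le\sum_i\left[\log\frac{u_i'}{u_i}+u_i^+\left(\frac1{u_i'}-\frac1{u_i}\right)\right]+2MK\varepsilon.$$

The function $x\mapsto\log x+u_i^+/x$ decreases as $x$ moves toward $u_i^+$, so every bracket is nonpositive. For $j\in S$, the bracket equals $-g(y_j)$.

Finally, $0\le u_i'-u_i^+\le\varepsilon$ and $\partial_i\ell\ge-q_i$. Lemma 1(b) then gives $\ell(u^+)-\ell(u')\le K\varepsilon$. ∎

*Lemma 4:* Let $\gamma\in\mathcal D'$, and suppose that the columns indexed by $A(\gamma)=\{i:\gamma_i\ge\varepsilon\}$ have rank at least $r$. Then

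$$V(U(\gamma))\le V(\gamma)-(r-\kappa)+K^{-4}.$$

*Proof:* By continuity, we may raise any zero coordinates slightly and assume $\gamma>0$. Put $R'=\Phi\operatorname{diag}(\gamma_i^2/u_i)\Phi^T$. From $\log x\le x-1$, (6), and (7),

$$\sum_i\log\frac{u_i^+}{u_i}\le\sum_i\frac{\gamma_i^2}{u_i}(q_i-s_i)\le\operatorname{tr}(CG)-\operatorname{tr}(R^{-1}R').$$

We have $R'\succeq0$ and $R'\succeq R-\eta I$. By hypothesis, at least $r$ eigenvalues of $R$ are at least $\varepsilon/\chi^2$. Evaluating the trace in an eigenbasis of $R$ gives

$$\operatorname{tr}(R^{-1}R')\ge r(1-\chi^2\varepsilon).$$

Now add Lemma 2, summed over $S$, and $2v$ times Lemma 3. The terms in $g(y_j)$ have nonpositive total, so

$$V(U(\gamma))-V(\gamma)\le\kappa-r+(r\chi^2+6vMK)\varepsilon\le\kappa-r+K^{-4}.\qquad∎$$

Since $V$ is bounded below, this rank must eventually fall below $r$. To describe what happens next, let $\psi_i$, for $i\notin S$, be the component of $\phi_i$ orthogonal to the range of $\Phi_S$. These vectors form a matrix $\Psi$ of full row rank on that $(N-D)$-dimensional complement. Because $r>D$, we have $1/\chi\le\|\psi_i\|\le1$. For positive weights $\omega$ on $S^c$, put $\Omega=\operatorname{diag}(\omega)$ and

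$$h_i(\omega)=\omega_i\psi_i^T(\Psi\Omega\Psi^T)^{-1}\psi_i,\qquad m_\omega(\gamma)=\max_{i\notin S}\gamma_i/\omega_i.$$

*Lemma 5:* Let $\gamma\in\mathcal D$, let $A\supseteq S$ satisfy $\operatorname{rank}\Phi_A<r$, and put $b=\max_{i\notin A}\gamma_i$. Then $\mathrm{err}(\gamma)\le Kb$, and $|U_j-\gamma_j^*|\le Kb$ for $j\in S$. For $i\notin S$,

$$U_i\le\min\{\gamma_i,\ (1-h_i(\omega))\,\omega_i\,m_\omega(\gamma)\}+K^2b^2. \tag{15}$$

*Proof:* Let $\gamma'$ agree with $\gamma$ on $A$ and vanish elsewhere. By (3), every null vector of $\Phi_A$ vanishes on $S$. Thus $e_j$ lies in the range of $\Phi_A^T$ for each $j\in S$, and (4) gives $\Sigma_{jj}(\gamma')=0$. Since $\Sigma(\gamma')\succeq0$, its $j$th column vanishes. By (5), $\mathcal M(\gamma')=W_0$ and $U_j(\gamma')=\gamma_j^*$.

Lemma 1(a) now gives the first two claims. It also gives $\|\mu_{i\cdot}\|^2/L\le K^2b^2$ outside $S$. Finally, $\Sigma_{ii}\le\gamma_i$, and restricting (4) to $z$ orthogonal to the range of $\Phi_S$ shows that

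$$\Sigma_{ii}\le m_\omega(\gamma)\min_z\|\Omega^{1/2}(e_i-\Psi^Tz)\|^2=m_\omega(\gamma)\,\omega_i(1-h_i(\omega)).\qquad∎$$

*Proof of Theorem 1:* For use in Section IV-E, we prove slightly more. Suppose that a nonnegative sequence satisfies

$$\|\gamma^{n+1}-U(\gamma^n)\|_\infty\le\zeta\le K^{-14}\qquad\text{whenever }\gamma^n\in\mathcal D. \tag{16}$$

We show that (11) holds with $K^2\zeta$ added to its right side. The theorem is the case $\zeta=0$.

By Lemma 1(c) and induction, a step increases each $\gamma_i$, and each $1/\gamma_j$ with $j\in S$, by at most $2B^3$. Hence $\gamma^n$ and $U(\gamma^n)$ lie in $\mathcal D'$ for all $n\le B^{14}$.

*Step 1: The rank drops.* On $\mathcal D'$ we have $u_i\ge\eta$ and $R(u)\succeq\eta I$. Therefore

$$V\ge(M+2vN)\log\eta,\qquad \|\nabla V\|_1\le\frac M\eta+BH^2+2B\left(\frac N\eta+K\right)\le K^{13}.$$

Since $G\preceq\Gamma_S^{-1}$ at positive points and $\Delta_j\le C_{jj}$, we also have

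$$V(\gamma^0)\le(M+2vN)\log H+3vQ.$$

While the hypothesis of Lemma 4 holds, each step lowers $V$ by at least $\delta-K^{-4}-K^{13}\zeta\ge\delta/2$. Because $\log(H/\eta)=1220\log B$, that hypothesis fails at some time

$$n_1\le\frac2\delta\left[1220(M+2vN)\log B+3vQ\right]<B^{13}.$$

The last inequality uses $Q\le B^2$ and $B\ge3$. Fix $A=A(\gamma^{n_1})$. This set contains $S$, and $\operatorname{rank}\Phi_A<r$.

*Step 2: The remaining inactive variances become small.* Choose $\omega_i=\|\psi_i\|^{-2}\in[1,B^2]$. Then $\operatorname{tr}(\Psi\Omega\Psi^T)\le M$, so $h_i(\omega)\ge1/M$. Write $m_n=m_\omega(\gamma^n)$ and $b_n=\max_{i\notin A}\gamma_i^n$. By (15),

$$b_{n+1}\le b_n+K^2b_n^2+\zeta,\qquad m_{n+1}\le(1-1/M)\,m_n+K^2b_n^2+\zeta. \tag{17}$$

Let $n_2=n_1+\lceil7M\log K\rceil$. Then $n_2-n_1\le B^8$ and $n_2\le B^{14}$. Initially $b_{n_1}<\varepsilon$, and $b_n$ grows by at most $5K^{-10}$ per step while $b_n\le2\varepsilon$. Thus $b_n\le2\varepsilon$ up to time $n_2$, and

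$$m_{n_2}\le HK^{-7}+5MK^{-10}\le K^{-5}.$$

*Step 3: Contraction.* Suppose that $\gamma^n\in\mathcal D$ and $m_n\le K^{-5}$. Apply Lemma 5 with $A=S$, for which $b\le B^2m_n$. This gives

$$m_{n+1}\le\left(1-\frac1{2M}\right)m_n+\zeta,\qquad \mathrm{err}(\gamma^n)\le KB^2m_n,\qquad \|\gamma^{n+1}-\gamma^*\|_\infty\le KB^2m_n+\zeta. \tag{18}$$

Since $1/B\le C_{jj}\le B$, it follows that $\gamma^{n+1}\in\mathcal D$ and $m_{n+1}\le K^{-5}$. Thus (18) holds for all $n\ge n_2$, and

$$m_n\le K^{-5}\left(1-\frac1{2M}\right)^{n-n_2}+2M\zeta.$$

As $n_2+1\le n_0$, substitution into (18) proves (11) with the additional term $K^2\zeta$.

When $\zeta=0$, Step 3 applies directly to all points near $\gamma^*$ and proves stability. A zero coordinate remains zero under $U$, which identifies the basin. Every neighborhood of any other fixed point contains positive points, and their orbits converge to $\gamma^*$. Such a fixed point is therefore unstable. ∎

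### C. Exact Rate of Convergence

The factor in (11) is uniform over dictionaries. The true asymptotic factor depends only on which sets of columns are independent. It does not depend on coherence, source power, or source correlation.

*Theorem 2:* Under the hypotheses of Theorem 1, if $\gamma^0>0$, then

$$\lim_{n\to\infty}\|\gamma^n-\gamma^*\|_\infty^{1/n}=\varrho,\qquad \varrho=1-\min_{\emptyset\ne A\subseteq S^c}\frac{\operatorname{rank}\Phi_{S\cup A}-D}{|A|}. \tag{19}$$

If $\mathrm{spark}(\Phi)=N+1$, then $\varrho=(M-N)/(M-D)$.

*Proof:* We choose weights that equalize leverage scores, by the variational method of Barthe [17]; see also Forster [18]. The numerator in (19) is $\operatorname{rank}\Psi_A$. Given $x\in\mathbb R^{S^c}$, scan its positive entries in decreasing order and keep each column that is independent of those already kept. The resulting set $J$ satisfies

$$\sum_{i\in J}x_i=\int_0^\infty\operatorname{rank}\Psi_{\{i:x_i>t\}}\,dt\ \ge\ (1-\varrho)\sum_i\max\{x_i,0\}. \tag{20}$$

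*Upper bound.* Fix $0<p<1-\varrho$. By the Cauchy–Binet formula and (20), the function

$$\log\det(I+\Psi\operatorname{diag}(e^{x_i})\Psi^T)-p\sum_ix_i$$

is coercive. At a minimizer, $\omega_i=e^{x_i}$ satisfies $\omega_i\psi_i^T(I+\Psi\Omega\Psi^T)^{-1}\psi_i=p$, so $h_i(\omega)\ge p$.

Let $m_n=m_\omega(\gamma^n)$, which tends to zero by Theorem 1. Lemma 5 with $A=S$ gives $m_{n+1}\le(1-p)m_n+O(m_n^2)$ and $\|\gamma^{n+1}-\gamma^*\|_\infty=O(m_n)$. Letting $p\uparrow1-\varrho$ bounds the upper limit in (19) by $\varrho$.

*Lower bound.* Assume $\varrho>0$, and let $A$ be an inclusion-minimal minimizer in (19). With the determinant taken on the range of $\Psi_A$, consider

$$\log\det(\Psi_A\operatorname{diag}(e^{x_i})\Psi_A^T)-(1-\varrho)\sum_{i\in A}x_i.$$

This function is unchanged when a constant is added to all $x_i$, so we may normalize $\min_ix_i=0$. Every nonempty proper subset $A'$ of $A$ satisfies $\operatorname{rank}\Psi_{A'}>(1-\varrho)|A'|$. Cauchy–Binet and the equality in (20) then show that the function tends to infinity with $\max_ix_i$. It therefore has a minimizer, which supplies weights $\omega$ on $A$ whose leverage scores within $\Psi_A$ all equal $1-\varrho$.

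Put $\beta_n=\min_{i\in A}\gamma_i^n/\omega_i$. In (4), take $x=e_i$ with $i\in A$ and discard the terms outside $S\cup A$. Let $t$ be the norm of the component of $z$ in the range of $\Phi_S$. There are constants $a,a'>0$, independent of $n$, such that the terms in $S$ sum to at least $at^2$ and those in $A$ sum to at least $\beta_n(\sqrt{\varrho\omega_i}-a't)_+^2$. Here we use the triangle inequality and the fact that $\gamma_S^n$ is bounded away from zero. Minimizing over $t$ and using $U_i\ge\Sigma_{ii}$ gives

$$\beta_{n+1}\ge\frac{\varrho\,\beta_n}{1+(a'^2/a)\,\beta_n}.$$

Since $\beta_0>0$ and $\beta_n\to0$, we obtain $\liminf\beta_n^{1/n}\ge\varrho$.

For full spark, $\operatorname{rank}\Psi_A=\min\{|A|,N-D\}$, which gives the last claim. ∎

For a full-spark dictionary with $D=N-1$ and $M\ge2N$, we get $1-\varrho\le2/M$. The term $2M\log(1/\tau)$ in the iteration count is thus optimal up to a constant in the worst case.

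### D. Sharpness of the Correlation Condition

*Theorem 3:* Let $W_S$ be any $D\times L$ matrix with nonzero rows, and let $N$ be an integer with $D<N\le\kappa$. Then there are a dictionary with $N$ rows and spark $N+1$, so that $r=N$, and a positive initialization for which $\mathcal M(\gamma^n)$ converges to a matrix with at least $N$ nonzero rows.

*Proof:* See the Appendix. ∎

This is a worst-case statement. On a particular dictionary, M-SBL may still succeed when $\kappa\ge r$.

### E. Extension to the Noisy Case

With an assumed noise variance $\sigma^2>0$, the EM update uses the moments

$$\Sigma^\sigma=\Gamma-\Gamma\Phi^T(R+\sigma^2I)^{-1}\Phi\Gamma,\qquad \mathcal M^\sigma=\Gamma\Phi^T(R+\sigma^2I)^{-1}T.$$

*Corollary 1:* Assume (1), $\kappa<r$, and $\gamma_S^0>0$. Let $B$ satisfy (10) and also $B\ge\max_J\|\Phi_J^{-1}\|_2$. If $\nu=\sigma^2+\|\mathcal E\|_F/\sqrt L\le B^{-1500}$, then the noisy EM iterates satisfy, for all $n\ge n_0$,

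$$\|\gamma^n-\gamma^*\|_\infty+\frac{\|\mathcal M^\sigma(\gamma^n)-W_0\|_F}{\sqrt L}\le\left(1-\frac1{2M}\right)^{n-n_0}+B^{400}\nu.$$

*Proof:* Let $\Sigma$, $\mathcal M$, and $U$ refer to the clean data $\Phi W_0$. For positive $\gamma\in\mathcal D$, the convex combination property gives $\|\Gamma\Phi^TR^{-1}\|_2\le B$. Hence $\|\Gamma\Phi^T(R+\sigma^2I)^{-1}\|_2\le B$, and

$$0\preceq\Sigma^\sigma-\Sigma\preceq\sigma^2\Gamma\Phi^TR^{-2}\Phi\Gamma\preceq\sigma^2B^2I.$$

Moreover,

$$\mathcal M^\sigma-\mathcal M=-(\Sigma^\sigma-\Sigma)\Gamma^{-1}W_0+\Gamma\Phi^T(R+\sigma^2I)^{-1}\mathcal E,$$

so $\|\mathcal M^\sigma-\mathcal M\|_F/\sqrt L\le H^2\nu$. Both estimates extend to $\mathcal D$ by continuity. The noisy iterates therefore satisfy (16) with $\zeta=K\nu$, and the total additional error is at most $(K^3+H^2)\nu\le B^{400}\nu$. ∎

## V. Conclusion

When $\kappa<r$, the EM form of M-SBL reaches the maximally sparse solution from every initialization that does not exclude an active source. The running time is explicitly bounded, the asymptotic rate from positive initializations is known exactly, and the condition is sharp in the worst case.

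The constants are conservative, particularly the admissible noise level. The analysis does not cover the faster fixed-point update [1, (19)]. Nor does it give a guarantee for linearly dependent sources, including the case $L<D$; Theorem 3 shows that such a guarantee would need more information about the dictionary than $r$ provides.

## Appendix: Proof of Theorem 3

For invertible $C$, put $\Delta=\operatorname{diag}(\Delta_j)$ and $G_*=\frac12(C^{-1}+\Delta^{-1})$. Direct calculation gives

$$(G_*CG_*)_{jj}=(G_*)_{jj},\qquad \operatorname{tr}(CG_*)=\kappa. \tag{21}$$

We also use the standard fact that a real symmetric matrix has constant diagonal in some orthonormal basis.

*Case 1: $\kappa>N$.* There is a matrix $G\succ0$ with $\operatorname{tr}(CG)=N$ and $(GCG)_{jj}<G_{jj}$ for all $j$. If $C$ is invertible, take $G=(N/\kappa)G_*$. If $C$ is singular, form $G_*$ from $C+tI$. Then $(G_*CG_*)_{jj}\le(G_*)_{jj}$, while $\operatorname{tr}(CG_*)\to\infty$ as $t\downarrow0$, because some $\Delta_j\to0$. Scaling down again gives $G$.

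Choose $\Phi_S\in\mathbb R^{N\times D}$ with Gram matrix $G$. Rotate it so that $Y=\Phi_SC\Phi_S^T$, whose trace is $N$, has unit diagonal. Append the $N$ identity columns, indexed by $J$. The vector $\bar\gamma$ equal to one on $J$ and zero on $S$ has $R=I$, is a fixed point, and satisfies $q_j<s_j$ on $S$.

Perturb the dictionary slightly to obtain spark $N+1$, and redefine $\bar\gamma_J$ as the squared row norms of $\Phi_J^{-1}T$ divided by $L$. Positivity of $\bar\gamma_J$ and the strict inequalities persist.

Near $\bar\gamma$, the map $U$ is smooth, and (6) gives $0\le U_j\le\gamma_j-a\gamma_j^2$ on $S$ for some $a>0$. Also, $U_J=\bar\gamma_J$ whenever $\gamma_S=0$, so $\|U_J-\bar\gamma_J\|_\infty=O(\|\gamma_S\|_\infty)$. All sufficiently close initializations, including positive ones, therefore remain close and converge to $\bar\gamma$. The limiting posterior mean has $N$ nonzero rows.

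*Case 2: $\kappa=N$.* Choose $\Phi_S$ with Gram matrix $G_*$. By (21), $\operatorname{tr}(Y-I)=0$, and the active columns lie on the cone

$$\mathcal C=\{x:x^T(Y-I)x=0\}.$$

The nonzero eigenvalues of $Y$ are those of $\frac12(I+\Delta^{-1}C)$. The matrix $\Delta^{-1}C$ has positive eigenvalues, and both it and its inverse have trace $\sum_jv_j>D$. Thus $Y$ has one eigenvalue above $1$, one in $(0,1)$, and the eigenvalue $0$. It follows that $Y-I$ is indefinite, with rank at least three.

No hyperplane contains a nonempty relatively open subset of $\mathcal C$. Indeed, smooth points are dense in $\mathcal C$, so such a subset would contain an open piece of the hyperplane. The quadratic form would then vanish on the hyperplane and have rank at most two.

Extend the active columns to a finite family in $\mathcal C$ whose outer products span $\mathcal V=\operatorname{span}\{xx^T:x\in\mathcal C\}$. For small $a>0$, the matrix $R_0=I-a\sum_i\phi_i\phi_i^T$ is positive definite, and $R_0^{1/2}(Y-I)R_0^{1/2}$ has trace zero. Choose an orthonormal basis $o_1,\dots,o_N$ in which the latter has zero diagonal, and append the columns $R_0^{1/2}o_k\in\mathcal C$.

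Now $I$ is a strictly positive combination of the outer products of the columns. Because these outer products span $\mathcal V$, this property survives small movements of the columns within $\mathcal C$. Move the inactive columns one at a time, avoiding every subspace spanned by at most $N-1$ of the active or previously moved columns. This produces a dictionary of spark $N+1$ and a positive $\bar\gamma$ with $R=I$.

At $\bar\gamma$, we have $q_i=s_i>0$ for every $i$. By (6), it is a fixed point, and every row of its posterior mean is nonzero. Taking $\gamma^0=\bar\gamma$ completes the proof. ∎

## References

[1] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, vol. 55, no. 7, pp. 3704–3716, 2007.

[2] D. P. Wipf, "Bayesian methods for finding sparse representations," Ph.D. dissertation, Univ. California, San Diego, 2006.

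[3] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, pp. 211–244, 2001.

[4] O. Balkan, K. Kreutz-Delgado, and S. Makeig, "Localization of more sources than sensors via jointly-sparse Bayesian learning," *IEEE Signal Process. Lett.*, vol. 21, no. 2, 2014.

[5] S. Khanna and C. R. Murthy, "On the support recovery of jointly sparse Gaussian sources via sparse Bayesian learning," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[6] D. P. Wipf, B. D. Rao, and S. Nagarajan, "Latent variable Bayesian models for promoting sparsity," *IEEE Trans. Inf. Theory*, vol. 57, no. 9, 2011.

[7] D. Wipf, "Marginalization is not marginal: No bad VAE local minima when learning optimal sparse representations," in *Proc. ICML*, 2023.

[8] D. Wipf, J.-M. Yun, and Q. Ling, "Augmented Bayesian compressive sensing," in *Proc. Data Compression Conf.*, 2015.

[9] J. C. Ye, J. M. Kim, and Y. Bresler, "Improving M-SBL for joint sparse recovery using a subspace penalty," arXiv:1503.06679, 2015.

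[10] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. IEEE ICASSP*, 1996.

[11] R. Balaji, K.-L. Chen, D. Cabric, and B. D. Rao, "Sparse Bayesian learning algorithms revisited: From learning majorizers to structured algorithmic learning using neural networks," arXiv:2604.02513, 2026.

[12] E. Ollila, M. Esfandiari, D. P. Palomar, and X. Wang, "Efficient SCA algorithms for sparse Bayesian learning," arXiv:2610.34888, 2026.

[13] C. Kümmerle, C. Mayrink Verdun, and D. Stöger, "Iteratively reweighted least squares for basis pursuit with global linear convergence rate," in *Advances in Neural Information Processing Systems*, 2021.

[14] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, vol. 139, 1990.

[15] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, 1989.

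[16] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statist. Decisions*, suppl. 1, 1984.

[17] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[18] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.
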